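# Fixed precision MCMC estimation of a product without a spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A product $u=\theta_1\cdots\theta_k$ of positive stationary means of $k$ Markov chains is to be estimated with relative precision $\varepsilon$ and confidence $1-\alpha$. Niemiro and Pokarowski bounded the cost for bounded functions on finite spaces, given a spectral gap. We assume only that weighted sums along a run satisfy a second moment inequality with a known constant $V$. For positive semidefinite reversible chains with warm starts, bounded relative asymptotic variances suffice. Under this inequality a product of plain averages may need order $k^3$ steps. We show that, for algorithms which observe only function values, the minimax expected cost has order

$$Vk^2\varepsilon^{-2}\ln(1/\alpha)\left(\frac{\ln x}{\ln\ln x}\right)^2,\qquad x=\max\left\{\frac{k}{\ln(1/\alpha)},\,e^e\right\},$$

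uniformly in $V\ge1$, $\varepsilon\le1/2$ and $\alpha\le1/4$. We find its exact leading constant as $\alpha\to0$ and $x\to\infty$. The earlier cost bound is recovered, with slightly smaller constants, as a special case.

## 0 Introduction

Partition functions and many combinatorial counts can be written as $u=\theta_1\cdots\theta_k$, where each factor is the stationary mean of a function of a Markov chain. An estimate $\hat u$ is an $(\varepsilon,\alpha)$ approximation if $P(|\hat u/u-1|\le\varepsilon)\ge1-\alpha$. Niemiro and Pokarowski [13] obtained one from a median of products of trajectory averages. Apart from burn-in, their cost is proportional to $k^2\varepsilon^{-2}\ln(1/\alpha)$ times a bound on the relaxation time.

Later work has kept global mixing assumptions. They underlie the concentration inequalities of Paulin [14], the variance-adaptive estimator of Haddadan et al. [7], the product of trajectory averages used by Ju, Liu and Yin [10], and the bounds of Le Fay, Chopin and Vihola [12] for sequential Monte Carlo. However, a chain may have very slow modes on which the function of interest depends only weakly. Its asymptotic variance is then moderate, although its relaxation time is huge or infinite.

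In this paper we determine the cost when only second moments are controlled. The difficulty is bias. An average of length $n$ can have bias of order $n^{-1/2}$, and the biases of the $k$ factors add up. Plain averages then require order $k^3\varepsilon^{-2}$ steps.

The closest earlier remedy is randomized multilevel correction [2, 6, 15]. Dorfman and Levy [5] apply it to Markov chain averages, and Asi et al. [1] apply it to estimators with mean square error $O(1/n)$. Transferred to our problem, the construction of [1] gives order $k^2\varepsilon^{-2}\ln(1/\alpha)$ times a squared logarithm, which is $(\ln k)^2$ after tuning the lowest level. We reduce this overhead to $(\ln x/\ln\ln x)^2$, where $x=k/\ln(1/\alpha)$. The reason is that the biases at different levels share one budget, by Bessel's inequality, so the levels can be placed far apart. We also prove a matching lower bound, including the leading constant, for adaptive algorithms which observe function values and may restart and branch trajectories.

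Several tools are borrowed: the median trick [9], the influence function of Catoni [3], applied to relative precision by Huber [8], and the intersection of confidence intervals used by Devroye et al. [4].

Section 1 states the assumptions and the main result. Sections 2 and 3 analyse single factors and their products. Section 4 contains the lower bounds, and Section 5 completes the proof.

## 1 Main result

For $j=1,\dots,k$, let $P_j$ be a Markov kernel on an arbitrary space, with stationary distribution $\pi_j$. Let $f_j$ be a real function with $\theta_j=E_{\pi_j}f_j>0$. A *run* of chain $j$ is a trajectory $X^0,X^1,\dots$ with a given initial distribution $\nu_j$. Each generated state costs one step.

Our assumption is that, for a known $V\ge1$, every $j$ and every finitely supported real sequence $(w_i)$,

$$E\Big(\sum_i w_i\big(f_j(X^i)-\theta_j\big)\Big)^2\le V\theta_j^2\sum_iw_i^2.\tag{V}$$

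Sufficient conditions are given in Section 2.1. Knowledge about burn-in is optional. We express it by a number $T\in\{0,1,\dots,\infty\}$ such that $|Ef_j(X^i)/\theta_j-1|\le\varepsilon/(1000k)$ for all $j$ and all $i\ge T$. The choice $T=\infty$ is always valid.

The algorithm has integer parameters $n,K,m\ge1$ and $J\ge0$. If $J\ge1$, put $n_l=nK^l$ for $0\le l<J$, and $n_J=n_{J-1}$. All runs and coin tosses are independent.

```
input: n, K, J, m, (P_j, ν_j, f_j) for j = 1,…,k
for i = 1 to m do
  for j = 1 to k do
    Y_ij = average of f_j over a run of length n
    for l = 1 to J, with probability n/n_l, do
      if l < J then
        D = (average over one run of length n_l)
            − (average over K runs of length n_{l−1})
      else
        generate one run of length 2 n_J
        D = (average over its second half) − (average over its first half)
      Y_ij = Y_ij + (n_l/n) D
    end for
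  end for
  Y_i = Y_i1 ⋯ Y_ik
end for
output: û = med(Y_1,…,Y_m)
```

We call $Y_{ij}$ a *corrected average*. For $J=0$ this is the algorithm of [13].

To state optimality, consider all randomized adaptive algorithms of the following kind. At each step the algorithm chooses $j$. It then either draws a state from $\nu_j$ or applies $P_j$ to any previously generated state of chain $j$. It observes only the value of $f_j$ at the new state. Let $N^*$ be the infimum of the worst-case expected cost over algorithms that give an $(\varepsilon,\alpha)$ approximation whenever (V) holds. Write

$$a=\ln\frac1\alpha,\qquad \eta=\frac12\ln\frac{1+\varepsilon}{1-\varepsilon},\qquad \Lambda(x)=\frac{\ln x}{\ln\ln x}\quad(x\ge e^e),$$

and put $\Lambda(x)=e$ for $x<e^e$. For $\varepsilon\le1/2$ we have $\varepsilon\le\eta\le1.1\,\varepsilon$.

**Main Theorem.**

**(a)** *Assume* (V). *Let $0<\varepsilon<1$ and $0<\alpha<1/2$. Suppose that*

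- *$n\ge8(2J+K)Vk\varepsilon^{-2}$;*
- *either $J=T=0$, or $J\ge1$ and $nK^{J-1}\ge\min\{T,\,10^6Vk^2\varepsilon^{-2}\}$;*
- *$m\ge2.3\ln(1/(2\alpha))$ and $m$ is odd.*

*Then $\hat u$ is an $(\varepsilon,\alpha)$ approximation, with expected cost $(2J+1)nkm$.*

**(b)** *There are universal constants $c,C>0$ such that, for all $k$, $V\ge1$, $\varepsilon\le1/2$ and $\alpha\le1/4$,*

$$c\,\frac{Vk^2a}{\varepsilon^2}\,\Lambda(k/a)^2\le N^*\le C\,\frac{Vk^2a}{\varepsilon^2}\,\Lambda(k/a)^2.\tag{1.1}$$

*As $a\to\infty$ and $k/a\to\infty$, uniformly in $V\ge1$ and $\varepsilon\le1/2$,*

$$N^*=(8+o(1))\,\frac{Vk^2a}{\eta^2}\,\Lambda(k/a)^2.\tag{1.2}$$

**(c)** *Both* (1.1) *and* (1.2) *remain true if the chains must also be finite, irreducible, aperiodic and reversible. Moreover,* (1.1) *remains true if* (V) *is replaced by the following assumption: each $P_j$ is reversible and positive semidefinite, $\nu_j\le2\pi_j$, and the asymptotic variance of $f_j$ is at most $V\theta_j^2$.*

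The upper bounds in (b) replace the median by the estimators of Lemmas 3.4 and 3.5. The lower bounds use real-valued $f_j$, and we do not claim them under the further restriction $0\le f_j\le1$. Corollary 2.2 shows that (a) contains the cost bound of [13].

## 2 Bias and variance of corrected averages

In this section we consider one chain and omit the index $j$. Put $g=f-\theta$. Norms and scalar products of functions are those of $L^2_\pi$, and $P^*$ is the adjoint of $P$.

### 2.1 Condition (V)

The following bounds are of the type introduced by Kipnis and Varadhan [11]. The second uses the same operator $P^*P$ as [13], but it concerns only the function $g$.

**2.1 Proposition.** *Let $g\in L^2_\pi$ and $\nu\le M\pi$.*

*(i) If $P$ is reversible and positive semidefinite, and $f$ has asymptotic variance $\sigma_{\rm as}^2$, then* (V) *holds for $V\ge M\sigma_{\rm as}^2/\theta^2$.*

*(ii) If $P$ is arbitrary and $\langle g,h\rangle^2\le H\langle h,(I-P^*P)h\rangle$ for all $h\in L^2_\pi$, then* (V) *holds for $V\ge4MH/\theta^2$.*

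*Proof.* The left side of (V) is at most $MS$, where $S$ is its value for the stationary chain.

(i) Let $\mu_g$ be the spectral measure of $g$, supported on $[0,1]$. The matrix $(\lambda^{|i-i'|})$ has norm at most $(1+\lambda)/(1-\lambda)$. Hence

$$S=\int\sum_{i,i'}w_iw_{i'}\lambda^{|i-i'|}\,\mu_g(d\lambda)\le|w|^2\int\frac{1+\lambda}{1-\lambda}\,\mu_g(d\lambda)=|w|^2\sigma_{\rm as}^2.$$

(ii) Define $h_i=w_ig+Ph_{i+1}$, with $h_i=0$ for large $i$. Then

$$S=\sum_i\big(w_i^2\|g\|^2+2w_i\langle g,Ph_{i+1}\rangle\big)=\sum_i\big(\|h_i\|^2-\|Ph_{i+1}\|^2\big)\ge\sum_i\langle h_i,(I-P^*P)h_i\rangle.$$

The first expression also gives $S\le2\sum_iw_i\langle g,h_i\rangle\le2|w|\sqrt{HS}$. Thus $S\le4H|w|^2$. ∎

The assumptions of [13] are as follows. The spaces are finite, $0\le f_j\le1$, $\theta_j\ge\theta_*$, and the starting states satisfy $\pi_j(x_j)\ge\pi_*$. The second largest eigenvalue of $P_j^*P_j$ is at most $\lambda^2<1$, and $\varrho=1/(1-\lambda)$. The theorem there requires $m\ge C_2\ln(1/(2\alpha))$, with $C_2\simeq2.315$, and runs of total length at least

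$$\varrho\ln\big(\pi_*^{-1/2}\theta_*^{1/2}\big)+16.7\,\varrho k\theta_*^{-1}(\varepsilon^{-2}+1).$$

**2.2 Corollary.** *Under these assumptions, put $b=\varepsilon/(1000k)$. Let $\nu_j$ be the distribution after $t=\lceil\varrho\ln(\pi_*^{-1/2}\theta_*^{-1/2}/b)\rceil$ steps from $x_j$. Then part* (a) *applies with $J=T=0$, $K=1$ and $n=\lceil16.02\,\varrho k\theta_*^{-1}\varepsilon^{-2}\rceil$. The length $t+n$ is smaller than the one displayed above.*

*Proof.* Both $P$ and $P^*$ have norm at most $\lambda$ on centred functions. Therefore $\|d(\nu P^i)/d\pi-1\|\le b\sqrt\theta$ for all $i\ge0$. Since $\|g\|^2\le\theta$, we get $|Eg(X^i)|\le b\theta$, so $T=0$ is valid. Since $|g|\le1$, we also get

$$|Eg(X^i)g(X^{i+d})|=|\nu P^i(g\cdot P^dg)|\le(1+b)\theta\lambda^d.$$

Thus (V) holds with $V=2.002\,\varrho/\theta_*$. The comparison of lengths, rounding included, follows from $2+\ln(1000k/(\varepsilon\theta_*))\le9k/\theta_*+\varepsilon^{-2}/2$. ∎

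**2.3 Example.** Under (V) alone, corrections are necessary. Let every chain be a clock with an absorbing final state. Let $f(X^i)=1+2\varepsilon/k$ for $i<\lfloor Vk^2/(4\varepsilon^2)\rfloor$, and $f(X^i)=1$ afterwards. Then $u=1$, and (V) holds by the Cauchy–Schwarz inequality. A product of plain averages, with any burn-in, is at least $1+2\varepsilon$ unless the common run length exceeds $\lfloor Vk^2/(4\varepsilon^2)\rfloor$. Its cost is therefore at least of order $Vk^3\varepsilon^{-2}$.

### 2.2 Corrected averages

Write $\beta_i=Ef(X^i)/\theta-1$.

**2.4 Theorem.** *Assume* (V). *A corrected average $Y$ has expected cost $(2J+1)n$, and*

$$\operatorname{Var}Y\le(2J+K)V\theta^2/n.$$

*If $J\ge1$, then $EY/\theta-1$ is the mean of $\beta_i$ over $n_J\le i<2n_J$, and $|EY/\theta-1|\le\sqrt{V/n_J}$.*

*Proof.* Take $\theta=1$. Apply (V) with $w_i=\beta_i$ on a finite range. Jensen's inequality gives

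$$\sum_i\beta_i^2\le V.\tag{2.5}$$

Let $D_l$ be the difference computed at level $l$. It costs $2n_l$ steps and is computed with probability $n/n_l$. This gives the expected cost. The expectations $ED_l$ telescope to the stated formula for $EY$, and (2.5) gives the bias bound.

For $1\le l<J$, independence and (V) give

$$\operatorname{Var}D_l\le\frac V{n_l}+\frac V{Kn_{l-1}}=\frac{2V}{n_l}.$$

The weights of $D_J$ sum to zero, so (V) also gives $ED_J^2\le2V/n_J$.

Let $e_l\in\ell^2$ have its first $n_l$ coordinates equal to $1/n_l$ and the others zero. Then $\langle e_l,e_{l'}\rangle=1/\max(n_l,n_{l'})$. Consequently the vectors $e_l-e_{l-1}$, $1\le l<J$, are orthogonal, with squared norms $(K-1)/n_l$. Since $ED_l=\langle\beta,e_l-e_{l-1}\rangle$, Bessel's inequality and (2.5) yield

$$\sum_{1\le l<J}n_l(ED_l)^2\le(K-1)V.$$

The summands of $Y$ are independent. Therefore

$$\operatorname{Var}Y\le\frac Vn+\sum_{l=1}^J\frac{n_l}nED_l^2\le\frac Vn\,(1+2J+K-1).\qquad∎$$

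The variance bound contains $2J+K$, whereas bounding each level separately would give order $JK$. This allows $K$ to grow almost as fast as $J$.

## 3 Products and medians of independent estimates

We say that $Y_j$ is a *$(b,v)$ estimate* of $\theta_j$ if $|EY_j/\theta_j-1|\le b$ and $\operatorname{Var}Y_j\le v\theta_j^2$.

**3.1 Lemma.** *Let $\varepsilon<1$ and $\alpha<1/2$. Let $Y_1,\dots,Y_k$ be independent $(b,v)$ estimates with $b=\varepsilon/(1000k)$ and $v=\varepsilon^2/(8k)$. If $m\ge2.3\ln(1/(2\alpha))$ is odd, then the median of $m$ independent copies of $Y=\prod_jY_j$ is an $(\varepsilon,\alpha)$ approximation.*

*Proof.* By independence, $|EY/u-1|\le e^{kb}-1\le0.0011\,\varepsilon$ and

$$\operatorname{Var}(Y/u)\le(1+b)^{2k}\big((1+v)^k-1\big)\le e^{0.002}\big(e^{\varepsilon^2/8}-1\big)\le0.1335\,\varepsilon^2.$$

By Cantelli's inequality, each of the events $Y>(1+\varepsilon)u$ and $Y<(1-\varepsilon)u$ has probability at most $p=q/(1+q)$, where $q=0.134$. The median fails only if one of these events occurs at least $(m+1)/2$ times. The probability of this is at most

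$$2\cdot2^{m-1}p^{(m+1)/2}(1-p)^{(m-1)/2}=\sqrt q\left(\frac{4q}{(1+q)^2}\right)^{m/2}\le0.37\,e^{-0.437m}\le\alpha.\qquad∎$$

For part (b) we need preliminary estimates with exponential tails. Their construction follows the idea of [4].

**3.2 Lemma.** *Assume* (V). *Let $0<y_0\le1$ and $R\ge1/y_0$. In $O(VR/y_0)$ steps one can compute $Z_j>0$ such that*

$$P\big(|\ln(Z_j/\theta_j)|>y\big)\le e^{-Ry}\qquad(y_0\le y\le1).\tag{3.3}$$

*Proof.* Consider the scales $y_i=2^iy_0\le1$. By Chebyshev's inequality, an average of length $\lceil160V/y_i^2\rceil$ has relative error above $y_i/4$ with probability at most $1/10$. A median of $O(Ry_i)$ such averages therefore gives an interval $I_i$ of length $y_i$ that misses $\ln\theta_j$ with probability at most $\frac12e^{-2Ry_i}$. If the median is not positive, take $I_i=\emptyset$. The total cost is $O(\sum_iVR/y_i)=O(VR/y_0)$.

Take the least $i$ for which $\bigcap_{i'\ge i}I_{i'}$ is nonempty, and let $\ln Z_j$ be the midpoint of this intersection. If there is no such $i$, put $Z_j=1$.

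Given $y$, choose the largest $y_i\le y$. If all $I_{i'}$ with $i'\ge i$ contain $\ln\theta_j$, then $\ln Z_j\in I_i$ and the error is at most $y$. Since $Ry_i\ge1$, the opposite event has probability at most $\frac12\sum_{i'\ge i}e^{-2Ry_{i'}}\le e^{-2Ry_i}\le e^{-Ry}$. ∎

In the next two lemmas, $\varepsilon\le1/2$, $\alpha\le1/4$, and all the estimates $Y_j,Z_j$ are independent. Put $\delta_j=\ln(Z_j/\theta_j)$. By (3.3), $\min(|\delta_j|,1)$ is stochastically dominated by $y_0+\mathcal E/R$, where $\mathcal E$ is a standard exponential variable.

**3.4 Lemma.** *Let $a\ge k$, and let* (3.3) *hold with $y_0=\varepsilon/(4k)$ and $R=16a/\varepsilon$. Then $\prod_jZ_j$ is an $(\varepsilon,\alpha)$ approximation.*

*Proof.* The exponential Markov inequality with parameter $R/2$ gives

$$P\Big(\sum_j\min(|\delta_j|,1)>\varepsilon/2\Big)\le2^ke^{kRy_0/2-R\varepsilon/4}=2^ke^{-2a}\le\alpha.$$

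Outside this event, $|\sum_j\delta_j|\le\varepsilon/2$, which suffices. ∎

For $a\le k$ we use Catoni's function $\psi(y)=\operatorname{sign}(y)\ln(1+|y|+y^2/2)$. It satisfies $e^{\pm\psi(y)}\le1\pm y+y^2/2$.

**3.5 Lemma.** *Let $a\le k$ and $0<\gamma\le1/100$. Put*

$$a'=\ln\frac4\alpha,\qquad b=\frac{\gamma\eta}k,\qquad v=\frac{(1-22\gamma)\eta^2}{2ka'},\qquad s=\frac{2a'}\eta.$$

*Let the $Y_j$ be $(b,v)$ estimates, and let* (3.3) *hold with $y_0=\gamma\sqrt v$ and $R=1/y_0$. Then*

$$\hat u=\sqrt{1-\varepsilon^2}\,\prod_jZ_j\exp\Big(s^{-1}\psi\big(s(Y_j/Z_j-1)\big)\Big)$$

*is an $(\varepsilon,\alpha)$ approximation.*

*Proof.* Put $W_j=Y_j/Z_j-1$ and $U_j=\delta_j+\psi(sW_j)/s$. The estimate is accurate exactly when $|\sum_jU_j|\le\eta$. Since $R\ge100\sqrt{ka}$ and $1\le a\le k$,

$$P\big(\max_j|\delta_j|>1\big)\le ke^{-R}\le\alpha/2.$$

Fix $j$, omit the index, and condition on $\delta$ with $|\delta|\le1$. The conditional variance of $W$ is at most $e^{2|\delta|}v$. Its conditional mean $w=e^{-\delta}EY/\theta-1$ satisfies

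$$|w+\delta|\le\delta^2+3b,\qquad w^2\le6\delta^2+15b^2.$$

Using $1\pm sw\le e^{\pm sw}$, $s\ge1$ and $e^{s\delta^2}\le1+s\delta^2e^{s|\delta|}$, we obtain

$$\begin{aligned}E(e^{\pm sU}\mid\delta)&\le e^{s|w+\delta|}+\tfrac12s^2e^{s|\delta|}\big(w^2+e^{2|\delta|}v\big)\\&\le e^{3sb}\Big[1+s^2e^{3s|\delta|}\big(4\delta^2+8b^2+v/2\big)\Big].\end{aligned}$$

Since $a'\le2k$, we have $sy_0\le2\gamma$ and $b^2\le6\gamma^2v$. Domination by $y_0(1+\mathcal E)$ gives

$$E\big(e^{3s|\delta|};|\delta|\le1\big)\le\frac{e^{6\gamma}}{1-6\gamma}\le1+13\gamma,\qquad E\big(\delta^2e^{3s|\delta|};|\delta|\le1\big)\le7\gamma^2v.$$

Hence $E(e^{\pm sU};|\delta|\le1)\le\exp\big(3sb+(1+16\gamma)s^2v/2\big)$. By independence,

$$P\Big(\pm\sum_jU_j>\eta,\ \max_j|\delta_j|\le1\Big)\le\exp\big(-2a'+6\gamma a'+(1+16\gamma)(1-22\gamma)a'\big)\le\frac\alpha4.$$

The three failure probabilities add up to at most $\alpha$. ∎

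## 4 Lower bounds

### 4.1 A Gaussian experiment

Fix $0<\gamma\le1/10$, and allow any $\varepsilon\le0.6$. In this section, $o(1)$ refers to $a\to\infty$ and $x=k/a\to\infty$ with $\gamma$ fixed, uniformly in the other parameters. Put

$$L=\lfloor\ln x\rfloor,\qquad\tau_l=\frac{Vka}{\eta^2L^3}\,e^l\quad(0\le l\le L),\qquad\sigma^2=(1-\gamma)V.$$

For large $a$ and $x$ we have $\tau_0\ge V$ and $\tau_L\le Vk^2\eta^{-2}L^{-3}$. For an array $c=(c_{jl})$, define

$$\theta_j=1+\sum_{l=0}^Lc_{jl},\qquad\mu_j(i)=\theta_j-\sum_{l=1}^Lc_{jl}e^{-i/\tau_l},\qquad\|c\|^2=\max_j\frac1V\sum_{l=0}^L\tau_lc_{jl}^2.$$

Choose $\kappa$ with $L^{-4}\le\kappa\le L^{-1}(\ln L)^{-2}$, and put $r=\sqrt{\kappa L\ln L}$. Call $c$ *admissible* if $\|c\|\le2r$. For admissible $c$, the Cauchy–Schwarz inequality gives $|\theta_j-1|\le2\|c\|=o(1)$.

A query $(j,i)$ returns $\mu_j(i)$ plus independent $N(0,\sigma^2)$ noise. It is allowed only after at least $i$ earlier queries with the same $j$.

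**4.1 Lemma.** *Suppose a procedure makes at most $N$ queries and then either answers or gives up. Suppose that, for every admissible $c$, it answers with probability at least $\gamma/3$, and gives an answer with $|\hat u/u-1|>\varepsilon$ with probability at most $\alpha$. Then*

$$N\ge\left(\frac{8(1-\gamma)}{(1+\gamma)^3}-o(1)\right)\frac{Vk^2a}{\eta^2}\left(\frac L{\ln(1/\kappa)}\right)^2.$$

*Proof.* We may assume $N\le8Vk^2a\eta^{-2}L^2=8k\tau_0L^5$. We place a Gaussian prior on $c$ and find, for every transcript, a direction that changes $u$ but is poorly determined by the data.

*The prior.* Let $\zeta=(z,(z_{jl}))$ be a standard Gaussian vector. Put

$$\Delta=\frac{(1+\gamma)\eta}{kL},\qquad s_l=\sqrt{\kappa V/\tau_l},\qquad c_{j0}=s_0z_{j0},\qquad c_{jl}=\Delta z+s_lz_{jl}\quad(l\ge1).$$

Let $\Gamma$ be the set where $|z|\le1$ and $\sum_lz_{jl}^2\le L\ln L$ for every $j$. For large $x$,

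$$P(\chi^2_{L+1}>L\ln L)\le2^{(L+1)/2}L^{-L/4}\le x^{-2}.$$

Thus $P(\Gamma)\ge\frac12(1-x^{-2})^k=e^{-o(a)}$.

Condition on the transcript, including the procedure's random choices. Each $\mu_j(i)$ is affine in $\zeta$, and each query is determined by the past. The posterior $\Pi$ of $\zeta$ is therefore Gaussian, and its precision matrix $Q$ satisfies

$$h^TQh=|h|^2+\sigma^{-2}\sum_{\text{queries }(j,i)}\big(\text{change of }\mu_j(i)\text{ under }\zeta\mapsto\zeta+h\big)^2.\tag{4.2}$$

*The direction.* Let $N_j$ be the number of queries with index $j$. Call a level $l\ge1$ *low for $j$* if $\tau_l\le\kappa N_j$, and let $l_j$ be the number of such levels. Put $B=\ln(1/\kappa)+3$. Define $h$, which depends on the transcript, to have the following nonzero coordinates:

- $1$ in coordinate $z$;
- $-\Delta/s_l$ in coordinate $z_{jl}$, whenever $l$ is low for $j$;
- $-\Delta B/(2s_0)$ in each coordinate $z_{j0}$.

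Adding $h$ leaves the low coefficients unchanged, raises the other $c_{jl}$ with $l\ge1$ by $\Delta$, and lowers $c_{j0}$ by $\Delta B/2$.

Let $\zeta\in\Gamma$. The arrays corresponding to $\zeta$ and $\zeta\pm h$ differ from $(s_lz_{jl})$ by $O(\Delta B\sqrt{\tau_L/V})=O(BL^{-5/2})=o(r)$ in norm. All three are therefore admissible.

Adding $h$ changes $\theta_j$ by $\Delta(L-l_j-B/2)$, which is at most $\Delta L$ in absolute value. We have $l_j\le\ln(1+N_j/\tau_0)$, so concavity gives $k^{-1}\sum_jl_j\le\ln(1+8L^5)=o(L)$. Since $\theta_j=1+o(1)$ on the convex admissible set,

$$\ln u(\zeta+h)-\ln u(\zeta-h)=(2+o(1))\,k\Delta L>2\eta\qquad(\zeta\in\Gamma).\tag{4.3}$$

*The information in this direction.* For a query $(j,i)$ we have $i<N_j$. The change of $\mu_j(i)$ is

$$\Delta\Big(\sum_{l\ge1,\ \tau_l>\kappa N_j}\big(1-e^{-i/\tau_l}\big)-\frac B2\Big).$$

At most $\ln(1/\kappa)+1$ levels satisfy $\kappa N_j<\tau_l\le N_j$. The higher levels contribute at most $\sum_{\tau_l>N_j}N_j/\tau_l<2$. So the sum lies in $[0,B]$, and the change is at most $\Delta B/2$ in absolute value. Also,

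$$|h|^2\le1+\frac{2N\Delta^2}V+\frac{k\Delta^2B^2\tau_0}{4\kappa V},$$

and the last term is $O(aB^2/(\kappa L^5))=o(a)$. By (4.2), every transcript satisfies

$$h^TQh\le I:=(1+o(1))\frac{N\Delta^2B^2}{4\sigma^2}+o(a).\tag{4.4}$$

*The error probability.* Consider a transcript ending with an answer. Let $F$ be the set of $\zeta$ for which $c$ is admissible and this answer is wrong. By (4.3), no answer is correct for both $\zeta+h$ and $\zeta-h$ when $\zeta\in\Gamma$. Hence $\Gamma\subset(F-h)\cup(F+h)$.

The density of a translate of $\Pi$ by $\pm h$ has $L^{1+\gamma}(\Pi)$ norm $\exp(\gamma h^TQh/2)$. Hölder's inequality gives

$$\Pi(\Gamma)\le2\,\Pi(F)^{\gamma/(1+\gamma)}e^{\gamma I/2}.$$

Integrate over the transcripts that end with an answer, and apply Jensen's inequality:

$$\frac\gamma3\,P(\Gamma)\le2\,\alpha^{\gamma/(1+\gamma)}e^{\gamma I/2}.$$

Thus $I\ge2a/(1+\gamma)-o(a)$. Together with (4.4), this proves the lemma. ∎

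### 4.2 Realization by Markov chains

**4.5 Lemma.** *For large $a$ and $x$, and every admissible $c$, there are positive semidefinite reversible chains with means $\theta_j$ that satisfy* (V) *and have asymptotic variances at most $V\theta_j^2$. If $\kappa=L^{-4}$, they also satisfy $\nu_j\le2\pi_j$. Any algorithm for these chains can be simulated, without knowledge of $c$, with one query per step.*

*Proof.* The state is $(G,U_1,\dots,U_L)$, and the stationary distribution is standard Gaussian. The coordinate $G$ is redrawn at each step. The $U_l$ are independent autoregressions with coefficients $\lambda_l=e^{-1/\tau_l}$. This kernel is reversible and positive semidefinite. Put

$$f_j=\theta_j+\sigma G-\sum_{l=1}^Ld_lU_l,\qquad d_l^2=\frac{\gamma V}{9L\tau_l}.$$

Under $\nu_j$, let the coordinates be independent, with $G\sim N(0,1)$ and $U_l\sim N(c_{jl}/d_l,\,1-1/L)$. Then $Ef_j(X^i)=\mu_j(i)$.

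The joint distribution of the centred coordinates $U_l-EU_l$ does not depend on $c$, even along branching trajectories. A simulator can generate them itself and obtain $\mu_j(i)+\sigma G$ from one query. The query is allowed, because a state at time $i$ has $i$ ancestors.

The asymptotic variance is

$$\sigma^2+\sum_ld_l^2\,\frac{1+\lambda_l}{1-\lambda_l}\le\sigma^2+3\sum_ld_l^2\tau_l=(1-2\gamma/3)V.$$

The covariance matrix of a run is dominated by the stationary one. By the proof of Proposition 2.1(i), its norm is at most $(1-2\gamma/3)V$. For the bias, use $\min(\tau_l,\tau_{l'})=\sqrt{\tau_l\tau_{l'}}\,e^{-|l-l'|/2}$ to get

$$\sum_i(\mu_j(i)-\theta_j)^2\le2\sum_{l,l'\ge1}|c_{jl}c_{jl'}|\min(\tau_l,\tau_{l'})\le9V\|c\|^2=o(V).\tag{4.6}$$

Since $\theta_j=1+o(1)$, both (V) and the bound on the asymptotic variance follow. Finally,

$$\sup\frac{d\nu_j}{d\pi_j}=(1-1/L)^{-L/2}\exp\Big(\frac L2\sum_{l\ge1}\frac{c_{jl}^2}{d_l^2}\Big)\le(\sqrt e+o(1))\exp\Big(\frac{9L^2\|c\|^2}{2\gamma}\Big).$$

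For $\kappa=L^{-4}$ we have $L^2\|c\|^2\le4(\ln L)/L$, so the right side is eventually below $2$. ∎

**4.7 Lemma.** *Let $a$ and $x$ be large, and fix $N$ and $\xi>0$. For every admissible $c$ there are finite, irreducible, aperiodic, reversible chains that satisfy* (V) *and have means within $\xi$ of $\theta_j$. The first $N$ steps of any algorithm for these chains can be simulated without knowledge of $c$, with one query per step and total variation error at most $\xi$.*

*Proof.* Take an integer $S>N$. Put $\tilde\mu_j(i)=\mu_j(i)$ for $i<S$ and $\tilde\mu_j(S)=\theta_j$. The state is $(i,y)$, where $i\in\{0,\dots,S\}$ is a clock started at $0$, and $f_j(i,y)=y$. The clock moves to $\min(i+1,S)$ with probability $1-p$ and to $\max(i-1,0)$ with probability $p$. Initially and after each move, $y$ is drawn from $N(\tilde\mu_j(i),\sigma^2)$ and rounded to the nearest point of a finite grid. For $0<p<1$ the clock is a birth and death chain, so the whole chain is irreducible, aperiodic and reversible.

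All approximations below are uniform over the compact set of admissible $c$. With $p=0$ and no rounding, the values are independent, and (4.6) gives (V) with constant $(1-\gamma/2)V$. A sufficiently fine and wide grid changes the finitely many means and variances arbitrarily little.

Fix such a grid and let $p\to0$. After $S$ consecutive forward moves, the distribution of the state does not depend on the past. This has two consequences. First, the stationary means converge to their values at $p=0$, and so do the entries $Eg(X^i)g(X^{i+d})$, uniformly in $i$ for each fixed $d$. Second, once $(1-p)^S\ge1/2$, Doeblin's bound shows that these entries are $O(2^{-d/S})$, uniformly in $i$ and $p$. The matrices of these entries therefore converge in the maximal absolute row sum, and hence in operator norm. So (V) holds for small $p$.

The simulator rounds the answers to its queries and ignores backward moves. Its error is at most $pN$. ∎

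### 4.3 Independent samples

The following standard bound covers bounded values of $k/a$.

**4.8 Lemma.** *Let $\varepsilon\le1/2$ and $\alpha\le1/4$. In each class of chains in parts* (b) *and* (c)*, the minimax expected cost is at least a universal constant times $Vk^2a\varepsilon^{-2}$.*

*Proof.* Let all chains produce independent $N(\theta,V/2)$ values, with either $\theta=1$ or $\theta=e^{3\eta/k}$. The ratio of the two products exceeds $e^{2\eta}$. An $(\varepsilon,\alpha)$ approximation therefore distinguishes the cases with error at most $\alpha$. One observation has Kullback–Leibler divergence $O(\varepsilon^2/(Vk^2))$. By the chain rule and data processing, this divergence times the expected cost is at least $(1-2\alpha)\ln((1-\alpha)/\alpha)\ge a/3$.

For finite chains, round the observations to a sufficiently fine and wide grid. This preserves (V) and the separation of the products, and it cannot increase the divergence. ∎

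## 5 Proof of the Main Theorem

*Part (a).* By Theorem 2.4 and the condition on $n$, each $Y_{ij}$ has relative variance at most $\varepsilon^2/(8k)$. Its relative bias is at most $\varepsilon/(1000k)$. If $J=T=0$ or $n_J\ge T$, this follows from the definition of $T$. Otherwise it follows from the bound $\sqrt{V/n_J}$. Lemma 3.1 gives the precision, and Theorem 2.4 gives the cost.

*Upper bounds in (b) and (c).* If $a\ge k$, Lemmas 3.2 and 3.4 give cost $O(Vk^2a\varepsilon^{-2})$.

Suppose $x=k/a\ge1$. Fix $\gamma\le1/100$, and take $b$ and $v$ from Lemma 3.5. With $y=x/\gamma^2$, choose

$$K=1+\left\lceil\frac{\ln y}{(\ln\ln y)^2}\right\rceil,\qquad J=1+\left\lceil\frac{\ln y}{\ln K}\right\rceil,\qquad n=\left\lceil\frac{(2J+K)V}v\right\rceil.$$

Then $K^{J-1}\ge y\ge v/b^2$, so $V/n_J\le b^2$. By Theorem 2.4, the corrected averages are $(b,v)$ estimates. Lemmas 3.2 and 3.5 give an $(\varepsilon,\alpha)$ approximation with expected cost

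$$k(2J+1)n+O\Big(\frac{kV}{\gamma^2v}\Big)=\Big[(2J+1)(2J+K)+O(J+\gamma^{-2})\Big]\frac{2Vk^2\ln(4/\alpha)}{(1-22\gamma)\eta^2}.$$

As $x\to\infty$, we have $J\sim\Lambda(x)$ and $K=o(J)$. The bracket is thus $(4+o(1))\Lambda(x)^2$, and it is bounded for bounded $x$. Taking $\gamma=1/100$ gives the upper bound in (1.1). Letting $a,x\to\infty$ and then $\gamma\to0$ gives the upper bound in (1.2).

These bounds apply to finite chains in particular. The second class in (c) satisfies (V) with constant $2V$, by Proposition 2.1(i).

*Lower bounds in (b) and (c).* Consider a valid algorithm with worst-case expected cost $\bar N$. Let it give up if it would exceed $N=(1+\gamma)\bar N$ steps. By Markov's inequality, it answers with probability at least $\gamma/(1+\gamma)$. Lemma 4.5 turns it into a procedure satisfying the assumptions of Lemma 4.1.

Take $\kappa=L^{-1}(\ln L)^{-2}$, so that $L/\ln(1/\kappa)\sim\Lambda(x)$. Letting $a,x\to\infty$ and then $\gamma\to0$ gives the lower bound in (1.2).

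For finite chains, set up the experiment with $(1+\gamma)\varepsilon$ and $2\alpha$ in place of $\varepsilon$ and $\alpha$, and use Lemma 4.7 with $\xi$ sufficiently small. This changes the bound by a factor $1-O(\gamma)-o(1)$, so the constant is again $8$.

For the class with $\nu_j\le2\pi_j$, take $\kappa=L^{-4}$. Then $L/\ln(1/\kappa)\sim\Lambda(x)/4$, which gives the same order.

In each class we have now proved the lower bound in (1.1) for $a\ge a_0$ and $k/a\ge x_0$, where $a_0$ and $x_0$ are universal. Lemma 4.8 covers $k/a<x_0$. Finally, let $\ln4\le a<a_0$. The median of a bounded number of repetitions raises the confidence to $1-e^{-a_0}$. Since $\Lambda(k/a)$ and $\Lambda(k/a_0)$ differ by a bounded factor, this case follows from the case $a=a_0$. ∎
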